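\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\bar{\lambda}}
\DeclareMathOperator{\FDR}{FDR}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{con}{Condition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{proc}{Procedure}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{\textbf{How Much of the Harmonic Correction\\ Does Network Exploration Need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toyoda and Uematsu (2024) observe $n$ edges as binary series of length $T$, and call an edge null if its connection probability, given the past of the whole network, never exceeds $\pi$. To control the false discovery rate (FDR), they apply the Benjamini--Hochberg (BH) procedure to binomial $p$-variables multiplied by the harmonic number $h_n$. We study how much of this correction can be removed. For fixed $\pi$, large $n$ and $T$, and levels $\alpha$ that are not exponentially small in $\min(\log n,T)$, the worst-case FDR of the uncorrected BH has order $\min\{1,\alpha\min(\log n,T)\}$. At any fixed level it tends to one as $n,T\to\infty$, even if every edge is null and i.i.d.\ Bernoulli and all conditional correlations are nonnegative. If moreover $\log n=o(T)$, the worst-case FDR of the corrected procedure at a fixed level $q$ lies asymptotically between $q(1-Cq^{c})$ and $q(1-cq^{C})$, where $c,C>0$ are absolute constants that we do not optimize. In this regime, therefore, $h_n$ can be reduced by a constant factor at each fixed level, but no factor below one works for all levels.
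\end{abstract}
\textbf{Keywords.} Multiple test, False discovery rate, Lower bound, Common filtration, E-value.

\section{Introduction}

An exploratory analysis is carried out before much is known about the data, and its error guarantee should accordingly hold with few assumptions on dependence. The usual way to obtain such a guarantee is to calibrate against the least favorable joint distribution of the $p$-values. When the data arrive over time, however, the null hypotheses themselves may rule out that distribution. One then needs to know whether the calibration protects against anything that can occur.

This article examines the question for the network exploration of \citet{TU}. Each of $n$ potential edges is a binary time series of length $T$, and an edge is null if its conditional probability of connection never exceeds $\pi$. Toyoda and Uematsu show that the binomial tail probability of the number of connections is a $p$-variable. They control the false discovery rate (FDR) by the procedure of \citet{BY}, called the BY, which is the BH of \citet{BH} with its level divided by $h_n=\sum_{k=1}^n1/k$. They advise against the uncorrected BH, although it controls the FDR in all of their simulations. The classical worst cases of \citet{Hommel} and \citet{GuoRao} do not decide the matter. Those examples couple the final $p$-values freely, whereas here the conditioning is on the past of \textit{all} edges, so no edge may reveal that a null edge is about to connect unusually often.

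Our main construction is a network that respects this restriction. Edges are grouped in blocks, and the members of a block share one coin at each time. A block is cut into independent pieces whenever its contribution to an average of $e$-variables crosses a rising barrier. The $e$-variables are of the type that Toyoda and Uematsu propose for testing; we use them to generate the data.

We prove three results, described here for fixed $\pi$. First, for large $n$ and $T$ and levels $\alpha$ that are not too small, the worst-case FDR of the BH has order $\min\{1,\alpha\min(\log n,T)\}$. At a fixed level it tends to one as $n,T\to\infty$, even with all edges null (Theorem \ref{thm:order}). Second, when $n\to\infty$ and $\log n=o(T)$, the FDR of the BY at a fixed level $q$ can asymptotically reach $q(1-Cq^c)$, so the leading constant of $h_n$ is sharp as $q\downarrow0$ (Theorem \ref{thm:lower}). Third, in the same regime it cannot asymptotically exceed $q(1-cq^C)$ (Theorem \ref{thm:upper}). This gap is caused by the conditioning on the joint past, and disappears without it (Proposition \ref{prop:own}).

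Several related works should be mentioned. The closest is \citet{TGH}, who study anytime-valid $p$-values given by running maxima of e-processes in a common filtration. They show that the correction needed under the complete null falls from $\log n$ to $\log\log n$, although false hypotheses can still force a logarithmic correction for the expected maximal false discovery proportion. We find no such fall for binomial $p$-variables at a fixed horizon. For jointly Gaussian statistics the BH can exceed its level \citep{Dobriban,Lei}, but \citet{Wei} bounds its FDR by $O(\alpha\log(1/\alpha))$ in every dimension, and by $2e\alpha$ under the complete null. Our example shows that such bounds fail for sums whose correlations react to the past. \citet{LiZhang} determine the gap to the harmonic bound for a fixed number of conditionally i.i.d.\ null $p$-values, a model with no time ordering. The BY can also be improved by exploiting discreteness \citep{Dohler} or by randomization \citep{XuRamdas}; we keep the procedure and vary only the correction. Our proofs borrow the method of mixtures \citep{Robbins}, size-biasing along a tagged line of a branching process \citep{LPP}, and the use of non-nulls to position the BH cutoff \citep{GuoRao,Su}.

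Section \ref{sec:pre} defines the worst-case FDR, and Section \ref{sec:meth} constructs the network. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Null edges and binomial p-variables}

We work in the model of \citet{TU}. The data are $X_{it}\in\{0,1\}$ for $i\in[n]=\{1,\dots,n\}$ and $t\in[T]$, and $\cF_t$ is generated by all observations up to time $t$. Given $\pi\in(0,1)$, edge $i$ is \textit{null} if
\[
\xi_{it}:=\E[X_{it}\mid\cF_{t-1}]\le\pi\quad\text{a.s.\ for all }t\in[T].
\]
Let $b(s)=\binom Ts\pi^s(1-\pi)^{T-s}$ and $p(s)=\sum_{j\ge s}b(j)$. The $p$-variable of edge $i$ is $P_i=p(S_i)$ with $S_i=\sum_tX_{it}$. It is denoted by $P_i^{\mathsf m}$ in their paper. Throughout, we write
\[
\sigma^2=\pi(1-\pi),\qquad N=T\sigma^2,\qquad \ell=\min\{\log n,N\}.
\]
The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

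\subsection{Worst-case FDR}

The BH at level $\alpha\in(0,1)$ finds the largest $R\in\{0,\dots,n\}$ such that at least $R$ of the $P_i$ are at most $\alpha R/n$, and rejects these $R$ edges. If $V$ of them are null, then $\FDR=\E[V/(R\vee1)]$. Define
\[
W(\alpha)=\sup\FDR,\qquad W_0(\alpha)=\sup\{\FDR:\text{all edges are null}\},
\]
where the suprema run over the laws of $\{X_{it}\}$ for given $(n,T,\pi)$. We call the second case the \textit{complete null}. There $\FDR=\Pro(R>0)$ is the size of the test of \citet{Simes}. Theorem 4 of \citet{TU} gives $W(\alpha)\le\alpha h_n$, so the BY at level $q$ satisfies $W(q/h_n)\le q$. These are the bounds whose sharpness we examine.

\section{Methodology}\label{sec:meth}

Section \ref{ssec:e} introduces an $e$-variable that tracks $1/P_i$ over many scales. Section \ref{ssec:split} builds a network from it, and Section \ref{ssec:comp} compares the outcome with other dependence models.

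\subsection{A mixture e-variable}\label{ssec:e}

Take parameters $L\in[1,N/8]$ and $r\ge2$, and set
\[
\hi=\sqrt{2L/N}\le\frac12,\qquad \lo=\frac{\hi}{r},\qquad Z=(1-r^{-2})L,\qquad \kappa=\frac{\sigma^2\lo^2}{16}=\frac{L}{8r^2T}.
\]
For one binary sequence $X_1,\dots,X_T$ with sum $S$, define
\begin{equation}\label{eq:E}
E_t=\int_{\lo}^{\hi}\prod_{s=1}^t\{1+\lambda(X_s-\pi)\}\,\frac{N\lambda}{Z}\,d\lambda,\qquad E_0=1.
\end{equation}
Let $\Q$ be the law under which $\Lambda$ has density $N\lambda/Z$ on $[\lo,\hi]$ and, given $\Lambda$, the $X_t$ are i.i.d.\ $Ber(\pi+\sigma^2\Lambda)$. Then $E_t$ is the likelihood ratio of $(X_1,\dots,X_t)$ under $\Q$ against the i.i.d.\ $Ber(\pi)$ law. Moreover,
\[
g_t:=E_t/E_{t-1}=1+\lambda_t(X_t-\pi),\qquad \lambda_t=\E_\Q[\Lambda\mid X_1,\dots,X_{t-1}],
\]
so $E_t$ has the product form used by \citet{TU}. The conditional variance of $g_t$ under the $Ber(\pi)$ law is
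\begin{equation}\label{eq:v}
v_t:=\sigma^2\lambda_t^2\in[16\kappa,\,16r^2\kappa].
\end{equation}
We will also use
\[
\Gamma=(1+2\hi)\Big(1+\frac{5r}{\sqrt L}\Big),\qquad \bar E=e^{(1+\hi+r^{-2})L},\qquad D_t=\max_{0\le s\le t}\frac{e^{\kappa(t-s)}E_s}{E_t}.
\]
The variable $D_t$ measures how far the $e$-variable has lagged behind growth at rate $\kappa$. A subscript $i$ or $B$ indicates that a quantity is computed from edge $i$, or from the common history of a block $B$ of edges.

\subsection{Construction of the splitting network}\label{ssec:split}

Take a number of edges $n_0$ and a barrier $a_t=Ae^{-\kappa(T-t)}$, where $A>0$ is such that
\begin{equation}\label{eq:adm}
\bar E/n_0\le a_0\le1.
\end{equation}
Take also a stopping time $\tau^*\le T$ of a single sequence, and let $\tau=\tau^*\wedge\min\{t:E_t>\bar E\}$.

\begin{proc}\label{proc}
Start from the single block $[n_0]$. For $t=0,\dots,T-1$, do the following.
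\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item As long as some block $B$ has $\tau_B>t$ and $|B|E_{Bt}/n_0>a_t$, replace it by two blocks: its $\lfloor|B|/2\rfloor$ smallest indices, and the rest.
\item Draw a fresh $Ber(\pi)$ variable for each block, independently across blocks, and assign it to $X_{i,t+1}$ for every member $i$.
\end{enumerate}
\end{proc}

We call the result a \textit{splitting network}, and write $B(i)$ for the final block of edge $i$. Members of a block have the same history. By \eqref{eq:adm}, Step 1 never selects a singleton, so the procedure is well defined. The partition used in Step 2 is $\cF_t$-measurable. Hence $\xi_{it}=\pi$, so that every edge is null and is an i.i.d.\ $Ber(\pi)$ sequence. Given the past, the next observations of two edges are either equal or independent.

The idea is as follows. On typical paths of $\Q$, the $p$-variable is at most about $1/(ZE_T)$, and $Z$ can be of order $\ell$. A block is therefore rejected once its weight $|B|E_{BT}/n$ is about $1/(\alpha Z)$. The total weight has mean one, so a rejection can have probability of order $\alpha Z$ if little weight is wasted. The barrier prevents weight from growing far beyond what is needed. Because it rises more slowly than $E_t$ grows under $\Q$, most of the expected weight is still near the barrier at time $T$.

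\subsection{Comparison}\label{ssec:comp}

Table \ref{tab} lists the smallest factor by which the level of the BH must be divided under the complete null. The last row follows from Theorems \ref{thm:order} and \ref{thm:upper}, for a fixed level at most $1/2$ and under Condition \ref{con} below.

\begin{table}[h]\centering\small
\caption{Smallest valid correction under the complete null, for large $n$}\label{tab}
\begin{tabular}{lll}
\hline
$p$-variables & correction & source\\
\hline
arbitrarily dependent & $h_n$ & \citet{Hommel}\\
jointly Gaussian statistics & at most $2e$ & \citet{Wei}\\
anytime-valid, common filtration & $\sim\log\log n$ & \citet{TGH}\\
binomial, common filtration & between $ch_n$ and $(1-c)h_n$ & this article\\
\hline
\end{tabular}
\end{table}

\section{Statistical Theory}\label{sec:theory}

\subsection{Theory for the splitting network}

The first two lemmas concern a single sequence. They relate $E_T$ to the $p$-variable and control the growth of $E_t$.

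\begin{lem}\label{lem:cal}
The event $\cG=\{Zp(S)E_T\le\Gamma,\ \max_{t\le T}E_t\le\bar E\}$ satisfies $\Q(\cG^c)\le3r^4/L$.
\end{lem}

\begin{lem}\label{lem:D}
Let $u\in\{0,\dots,T\}$. Any stopping time $\tau'$ with $T-u\le\tau'\le T$ satisfies $\E_\Q[D_{\tau'}^{1/2}]\le r^2(65+16\kappa u)$.
\end{lem}

The next lemma says that splitting keeps the second moment bounded without making the blocks too small.

\begin{lem}\label{lem:split}
A splitting network has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\E[(n_0^{-1}\sum_iE_{i\tau_i})^2]\le1+16r^2A$.
\item If $T'\le T$ is nonrandom and $\tau\le T'$ always, then $\E[n_0^{-2}\sum_{i,j:B(i)\ne B(j)}E_{iT'}E_{jT'}]\le1+16r^2A$.
\item $|B(i)|\,E_{i\tau_i}/n_0\ge a_{\tau_i}/(3D_{i\tau_i})$ for every $i$.
\end{enumerate}
\end{lem}

\subsection{Theory for the uncorrected BH}

\begin{thm}\label{thm:order}
Suppose that $\ell\ge C$ and $e^{-\ell/256}\le\alpha<1$. Then
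\[
\max\big\{c\min(1,\alpha\ell),\ 1-C(\alpha\ell)^{-1/3}\big\}\le W_0(\alpha)\le W(\alpha)\le\min\{1,\alpha h_n,\alpha T\},
\]
and some splitting network has an FDR at least as large as the left-hand side.
\end{thm}

The upper bound is standard; the new part is the lower bound. For fixed $\pi$, the two match up to a factor depending only on $\pi$. For fixed $\alpha$ and $\pi$, the FDR tends to one whenever $n,T\to\infty$, at any relative rate. Since all edges are null, the lower bound also applies to every method that makes a discovery whenever the BH does.

The failure does not require widespread dependence. In the networks whose FDR tends to one, the blocks formed at time zero are mutually independent and have at most $ne^{-\ell/256}$ members each. Thus only a vanishing fraction of the pairs of edges is dependent.

\subsection{Theory for the harmonic correction}

We turn to the leading constant. For fixed $\pi$, the following condition is the one under which \citet{TU} study power. We allow $\pi$ to vary with $n$.

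\begin{con}\label{con}
$n\to\infty$ and $(\log n)/N\to0$.
\end{con}

\begin{thm}\label{thm:lower}
Under Condition \ref{con}, every fixed $q\in(0,1]$ satisfies
\[
\liminf W(q/h_n)\ge q(1-Cq^c).
\]
The bound is obtained by adding $o(n)$ non-null edges to a splitting network.
\end{thm}

\begin{thm}\label{thm:upper}
Under Condition \ref{con}, every fixed $q\in(0,1]$ satisfies
\[
\limsup W(q/h_n)\le q(1-cq^C),\qquad \limsup W_0(q/h_n)\le(1-c)q.
\]
\end{thm}

Together the theorems describe how far the correction can be lowered.

\begin{cor}\label{cor}
Under Condition \ref{con}, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $1\le\gamma_n=o(\log n)$, then $W_0(q/\gamma_n)\to1$ for every $q\in(0,1)$.
\item For every $\theta\in(0,1)$, all sufficiently small $q$ satisfy $\liminf W(q/(\theta h_n))>q$.
\item For every $q\in(0,1)$, some $\theta\in(0,1)$ satisfies $\limsup W(q/(\theta h_n))<q$.
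\end{enumerate}
\end{cor}

The gap in Theorem \ref{thm:upper} is not an effect of discreteness. It closes if each edge is required to be null only with respect to its own past.

\begin{prop}\label{prop:own}
Under Condition \ref{con}, for every fixed $q\in(0,1]$ there are laws under which each edge is an i.i.d.\ $Ber(\pi)$ sequence and the BH at level $q/h_n$ makes a rejection with probability $q-o(1)$.
\end{prop}

\begin{rem}
Dependence within a time step is essential for the lower bounds. Suppose that the null observations at each time are conditionally independent given the past. Then the dominating array $\{X'_{it}\}$ of Section \ref{ssec:facts} is i.i.d. Following \citet{Su}, we have $V/(R\vee1)\le\min\{1,\alpha/\min_k(nP'_{(k)}/k)\}$, and Simes' inequality gives $\FDR\le\alpha\{1+\log(1/\alpha)\}$. At $\alpha=q/h_n$ this tends to zero. See Proposition 2.5 of \citet{TGH} for a related domination result.
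\end{rem}

\section{Conclusion}\label{sec:conc}

We have shown that the logarithmic correction of the binomial $p$-variables protects against dependence that can occur in the model of \citet{TU}. Under Condition \ref{con} its order cannot be reduced. Its leading constant can be reduced at each fixed level $q$, but the attainable saving vanishes as $q\downarrow0$.

Three questions remain. (i) Our constants are very far from optimal, and the theorems give no numerical guidance for networks of practical size. (ii) The asymptotic relative gap $1-W(q/h_n)/q$ lies between two powers of $q$, and we have not determined the exact exponent. (iii) When $\pi\to0$ so fast that $T\pi=o(\log n)$, the bounds in Theorem \ref{thm:order} need not match.

\appendix
\section{Appendix: Proofs of the Theoretical Results}

\subsection{Basic facts}\label{ssec:facts}

\textit{One-step moments.} For $|x|\le1/2$, we have
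\begin{gather*}
\sqrt{1+x}\le1+x/2-x^2/16,\qquad (1+x)^{-1}\le1-x+2x^2,\\
(1+x)\log(1+x)\le x+x^2(1+|x|)/2,\qquad (1+x)\log^2(1+x)\le x^2.
\end{gather*}
Let $\E_{t-1}$ be the conditional expectation given the past, in any filtration in which $X_t$ has conditional mean $\pi$. Taking $x=\lambda_t(X_t-\pi)$ gives
\begin{gather}
\E_{t-1}[g_t^{1/2}]\le e^{-v_t/16},\qquad \E_{t-1}[g_t^2]\le e^{v_t},\qquad \E_{t-1}[g_t^{-1}]\le e^{2v_t},\label{eq:mom}\\
\E_{t-1}[g_t\log g_t]\le(1+\hi)v_t/2,\qquad \E_{t-1}[g_t\log^2g_t]\le v_t.\label{eq:log}
\end{gather}
Under $\Q$, the mean of $f(g_t)$ given $X_1,\dots,X_{t-1}$ is $\E_{t-1}[g_tf(g_t)]$.

\medskip\noindent
\textit{A dominating array.} Given any law of the data, take i.i.d.\ uniform variables $U_{it}$ independent of the data. Put
\[
X'_{it}=\begin{cases}X_{it}\vee1\{U_{it}\le(\pi-\xi_{it})/(1-\xi_{it})\}&\text{if $i$ is null},\\ 1\{U_{it}\le\pi\}&\text{otherwise}.\end{cases}
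\]
Let $\cF'_t$ be generated by $\cF_t$ and the uniforms up to time $t$. Then $\E[X'_{it}\mid\cF'_{t-1}]=\pi$ for all $i$. The counts $S_i'$ of this array are therefore binomial, and its $p$-variables satisfy $P_i'\le P_i$ for null $i$. Let $x_i=1/R$ if $i$ is null and is rejected on the original data, and $x_i=0$ otherwise. A rejected edge has $P_i\le\alpha R/n$, so
\begin{equation}\label{eq:xy}
\FDR=\sum_i\E[x_i],\qquad x_i\le y_i:=\min\{1,\alpha/(nP_i')\}.
\end{equation}

\medskip\noindent
\textit{A tail bound.} Under Condition \ref{con}, let $\bar s=\lceil T\pi+3\sqrt{N\log n}\rceil$ and fix $q>0$. For large $n$ we have $\bar s\le T$, and Bernstein's inequality gives
\begin{equation}\label{eq:bern}
p(\bar s)\le n^{-4}\le q/(nh_n).
\end{equation}

\subsection{Proof of Lemma \ref{lem:cal}}

\begin{proof}
Let $\hat\lambda=(S-T\pi)/N$. Given $\Lambda$, it has mean $\Lambda$ and variance at most $3/(2N)$. By Chebyshev's inequality, $\hat\lambda\in[\lo/2,2\hi]$ except with $\Q$-probability at most $6/(N\lo^2)=3r^2/L$. Fix a value $S=s$ in this range. For $j\ge s$,
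\[
\frac{b(j+1)}{b(j)}\le\frac{(T-s)\pi}{s(1-\pi)}=\frac{1-\pi\hat\lambda}{1+(1-\pi)\hat\lambda}\le\frac1{1+\hat\lambda},
\]
so $p(s)\le b(s)(1+\hat\lambda)/\hat\lambda$. Substituting $\rho=\pi+\sigma^2\lambda$ in \eqref{eq:E}, we get
\[
Zb(s)E_T\le T\int_0^1\binom Ts\rho^s(1-\rho)^{T-s}\frac{|\rho-\pi|}{\sigma^2}\,d\rho\le\frac{\E|\Theta-\pi|}{\sigma^2},
\]
where $\Theta\sim Beta(s+1,T-s+1)$. The mean of $\Theta$ is within $1/T$ of $s/T=\pi+\sigma^2\hat\lambda$. Its variance is at most $(\sigma^2+|\E\Theta-\pi|)/T\le3\sigma^2/T$, because $\hat\lambda\le1\le N$. Hence the right-hand side is at most $\hat\lambda+1/N+\sqrt{3/N}\le\hat\lambda+3/\sqrt N$. Since $\hat\lambda\sqrt N\ge\sqrt{2L}/(2r)$, we conclude that
\[
Zp(s)E_T\le(1+\hat\lambda)\Big(1+\frac3{\hat\lambda\sqrt N}\Big)\le\Gamma.
\]

Next, $\sum_tv_t\le2L$. By \eqref{eq:log}, under $\Q$ the process $\log E_t$ is the sum of a predictable part bounded above by $(1+\hi)L$ and a mean-zero martingale with variance at most $2L$. The maximal inequality gives $\Q(\max_tE_t>\bar E)\le2r^4/L$. Finally, $3r^2+2r^4\le3r^4$.
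\end{proof}

\subsection{Proof of Lemma \ref{lem:D}}

\begin{proof}
Put $z_t=\frac12\log D_t$. Then $z_0=0$ and $z_t=\max\{0,z_{t-1}+(\kappa-\log g_t)/2\}$. The function $\psi(z)=e^z-1-z$ satisfies $\psi(z\vee0)\le\psi(z)$. By \eqref{eq:v}, \eqref{eq:mom} and \eqref{eq:log}, the conditional $\Q$-means of $g_t^{-1/2}$ and $\log g_t$ are at most $e^{-\kappa}$ and $16r^2\kappa$, respectively. Therefore
\begin{align*}
\E_\Q[\psi(z_t)\mid X_1,\dots,X_{t-1}]&\le e^{z_{t-1}-\kappa/2}-1-z_{t-1}+8r^2\kappa\\
&\le(1-\kappa/4)\psi(z_{t-1})+8r^2\kappa,
\end{align*}
where we used $e^{-\kappa/2}\le1-\kappa/4$ and $z_{t-1}\ge0$. By induction, $\E_\Q\psi(z_t)\le32r^2$ for all $t$. Also, $\psi(z_t)-8r^2\kappa t$ is a supermartingale. Optional stopping from time $T-u$ yields $\E_\Q\psi(z_{\tau'})\le32r^2+8r^2\kappa u$. The claim follows from $e^z\le2\psi(z)+2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:split}}

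\begin{proof}
(a) The process $M_t=n_0^{-1}\sum_iE_{i,t\wedge\tau_i}$ is a martingale with $M_0=1$. After Step 1 at time $t$, every block with $\tau_B>t$ has $|B|E_{Bt}/n_0\le a_t$. As the coins are independent,
\[
\operatorname{Var}(M_{t+1}\mid\cF_t)=\sum_{B:\tau_B>t}\Big(\frac{|B|E_{Bt}}{n_0}\Big)^2v_{B,t+1}\le16r^2\kappa a_tM_t.
\]
Take expectations and use $\kappa\sum_{t<T}a_t\le A\kappa/(e^\kappa-1)\le A$.

(b) Let $\zeta$ be the time at which Step 1 separates $i$ and $j$, with $\zeta=\infty$ if it never does. This is a stopping time, and $\zeta<\tau_i\wedge\tau_j$ when it is finite. From then on the two edges use independent coins. Thus both $E_{it}E_{jt}$ and $E_{i,t\wedge\tau_i}E_{j,t\wedge\tau_j}$ are martingales from time $\zeta$, and they agree at $\zeta$. It follows that
\[
\E[E_{iT'}E_{jT'};\zeta<\infty]=\E[E_{i\tau_i}E_{j\tau_j};\zeta<\infty].
\]
Sum over the pairs and apply (a).

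(c) Suppose that the block of $i$ is last split at time $s<\tau_i$. Its parent has size $k>n_0a_s/E_{is}$, and $\lfloor k/2\rfloor\ge k/3$ for $k\ge2$. Hence $|B(i)|\ge n_0a_s/(3E_{is})$. If no split occurs, this holds with $s=0$ because $a_0\le1$. By the definition of $D_t$, we have $a_s/E_{is}\ge a_{\tau_i}/(D_{i\tau_i}E_{i\tau_i})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}

\begin{proof}
The bound $\alpha h_n$ was recalled in Section \ref{sec:pre}. An edge with no connection is never rejected, so \eqref{eq:xy} gives $x_i\le\alpha1\{S_i'\ge1\}/(nP_i')$. Hence $\FDR\le\alpha\sum_{s=1}^Tb(s)/p(s)\le\alpha T$.

For the lower bound, take $n_0=n$, $r=2$, $L=\ell/8$ and $\tau^*=T$. Then $Z=3\ell/32$, $\kappa T=\ell/256$ and $\bar E\le n^{1/4}$. For $\ell\ge C$ we also have $\Gamma\le3$. For $K\ge1$ to be chosen, set
\[
A=\frac{9K}{\alpha Z}=\frac{96K}{\alpha\ell}.
\]
The first inequality in \eqref{eq:adm} holds because $na_0\ge96n^{255/256}/\log n\ge n^{1/4}$. The second is $A\le e^{\ell/256}$, which we check below.

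Call edge $i$ good if $\cG_i$ occurs and $D_{iT}\le K$. A good edge has $\tau_i=T$, and Lemma \ref{lem:split}(c) gives
\[
|B(i)|\ge\frac{nA}{3KE_{iT}}=\frac{3n}{\alpha ZE_{iT}}\ge\frac{nP_i}{\alpha}.
\]
All members of $B(i)$ have the same $p$-variable, so one good edge forces $R>0$.

Let $Y=n^{-1}\sum_iE_{iT}1\{i\text{ is good}\}$. Each edge is i.i.d.\ $Ber(\pi)$, so Lemmas \ref{lem:cal} and \ref{lem:D} imply
\[
\E Y=\Q(\cG\cap\{D_T\le K\})\ge1-\delta,\qquad \delta:=384/\ell+260K^{-1/2}.
\]
Lemma \ref{lem:split}(a) gives $\E Y^2\le1+64A$. If $\delta\le1$, the Cauchy--Schwarz inequality yields
\[
\FDR\ge\Pro(Y>0)\ge\frac{(1-\delta)^2}{1+64A}.
\]

First take $K=1040^2$. For $\ell\ge96K$ we have $\delta\le1/2$ and $A\le1/\alpha\le e^{\ell/256}$, and we obtain $\FDR\ge c\min(1,\alpha\ell)$. For the other bound we may assume that $\alpha\ell$ exceeds a large absolute constant, since otherwise it is trivial. Take $K=(\alpha\ell)^{2/3}$. Then $A$ and $\delta$ are at most $644(\alpha\ell)^{-1/3}\le1$, and $\FDR\ge1-2\delta-64A\ge1-C(\alpha\ell)^{-1/3}$.
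\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We stop splitting shortly before $T$, so that one block outgrows the others, and let the non-null edges carry the BH cutoff to that block.

Put $\alpha=q/h_n$ and $\ep=q^{1/146}$. We may assume that $\ep$ is below a small absolute constant, since otherwise the claim is trivial for large $C$. In what follows $\ep$ is fixed and $n$ is large.

\medskip\noindent
\textit{Step 1: the null edges.} Take
\[
r=\ep^{-1/2},\quad L=(1-2\ep)\log n,\quad A=1,\quad n_1=\lceil ne^{-\kappa T/2}\rceil,\quad n_0=n-n_1.
\]
Then $\hi\to0$, $\kappa\to0$, $\Gamma\to1$ and $\kappa T=\ep L/8\to\infty$. In particular, $n_1=o(n)$. Requirement \eqref{eq:adm} holds because $(1+9\ep/8)(1-2\ep)<1$. The number $q'=\alpha Z$ satisfies $q'\le q$ and $q'\to q(1-\ep)(1-2\ep)$. Set
\[
m=144\log(1/\ep),\quad \tau^*=\min\{t:v_{t+1}(T-t)\le m\},\quad d=\lceil\hi^{-3/2}\rceil,\quad T'=T-d.
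\]
Since $v_{t+1}$ is known at time $t$, $\tau^*$ is a stopping time. We have $\kappa d\to0$, $\hi d\to\infty$ and $d=o(N)$. By \eqref{eq:v},
\begin{equation}\label{eq:tau}
d\le\lfloor m/(16r^2\kappa)\rfloor\le T-\tau^*\le m/(16\kappa)=o(T).
\end{equation}
Generate $n_0$ edges by Procedure \ref{proc}. The partition is final by time $T'$. Let $w_B=|B|E_{BT'}/n_0$, let $B^*$ be a block of largest weight $w_B$, with ties broken by a fixed rule, and define the $\cF_{T'}$-measurable integer
\[
k^*=\big\lceil(1+2\ep)n/(q'E_{B^*T'})\big\rceil.
\]

\medskip\noindent
\textit{Step 2: the non-null edges.} For $j\in[n_1]$, let $s_j=\min\{s:p(s)\le\alpha j/n\}$. Let $s_*=\lceil T\pi-2\sqrt N\rceil$, so that $p(s_*)\ge3/4$ by Chebyshev's inequality. By \eqref{eq:bern}, $d<s_*<s_j\le\bar s\le T$. We claim that
\begin{equation}\label{eq:off}
p(s_j-d)>2\alpha j/n\quad\text{for all }j\in[n_1].
\end{equation}
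The binomial tail is log-concave, so $\phi=-\log p$ is convex. If \eqref{eq:off} fails for $j$, then $\phi(s_j-d)\ge\kappa T/2$, and hence $s_j-d>s_*$. Every increment of $\phi$ beyond $s_j-d$ is then at least $(\kappa T/2-1)/(\bar s-s_*)$, which has order $\hi$. Since $\hi d\to\infty$, this gives $p(s_j-1)\le p(s_j-d)/2\le\alpha j/n$, contradicting the definition of $s_j$.

The $j$th additional edge equals one at times $1,\dots,s_j-d$ and zero at the other times up to $T'$. At each of the last $d$ times it equals $1\{j\le k^*\}$. It is non-null, since its first observation is always one. These edges do not enlarge the filtration, so the first $n_0$ edges remain null.

The $j$th additional edge has a $p$-variable at most $\alpha j/n$ if $j\le k^*$, and above $2\alpha j/n$ otherwise. In the latter case it can be rejected only if $j<R/2$. Thus $R-V\le\max\{k^*,R/2\}$. If $k^*\le n_1$, then also $R\ge k^*$. We conclude that
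\begin{equation}\label{eq:fdp}
k^*\le n_1\ \text{ and }\ P_{B^*}\le\frac{\alpha k^*}{n}\quad\Longrightarrow\quad\frac VR\ge\min\Big\{\frac12,\frac{|B^*|}{|B^*|+k^*}\Big\}.
\end{equation}

\medskip\noindent
\textit{Step 3: a tagged edge.} For $i\in[n_0]$, let $F_i$ be the event that
\begin{enumerate}[label=(\roman*)]
\item $\cG_i$ occurs and $(1+\ep)^{-1}\le E_{iT}/E_{iT'}\le1+\ep$;
\item $D_{i\tau_i^*}\le\ep^{-4}(65+m)^2$;
\item $G_i:=E_{iT'}/E_{i\tau_i^*}$ lies between $\ep^2e^{(m-1)/8}$ and $e^{m+1}/\ep$;
\item $\sum_{B\ne B(i)}w_B\le17\ep^{-2}$.
\end{enumerate}
We show that
\begin{equation}\label{eq:tag}
n_0^{-1}\sum_i\E[E_{iT};F_i]\ge1-4\ep-o(1).
\end{equation}
The left-hand side is a probability under the law that picks $i$ uniformly and reweights the data by $E_{iT}$. Under this law the sequence of edge $i$ is distributed as under $\Q$.

Item (i) fails with probability $o(1)$. This follows from Lemma \ref{lem:cal} and from
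\[
\E_\Q|1-E_{T'}/E_T|=\E|E_T-E_{T'}|\le(e^{16r^2\kappa d}-1)^{1/2}\to0,
\]
where we used \eqref{eq:mom} conditionally on the first $T'$ observations. Item (ii) fails with probability at most $\ep$, by Lemma \ref{lem:D} and \eqref{eq:tau}. The sum in (iv) is $\cF_{T'}$-measurable, so by Lemma \ref{lem:split}(b) its mean under the reweighted law is at most $17/\ep$. Hence (iv) fails with probability at most $\ep$.

For (iii), let $\Sigma=\sum_{\tau^*<t\le T'}v_t$. By \eqref{eq:mom} and optional stopping, $\E_\Q[G^{-1/2}e^{\Sigma/16}]\le1$ and $\E_\Q[Ge^{-\Sigma}]\le1$. Thus $\ep^2e^{\Sigma/8}\le G\le e^\Sigma/\ep$ except with probability at most $2\ep$, and it remains to show that $\Sigma\to m$ in $\Q$-probability.

Let $t_1=\lceil T/2\rceil$. The posterior mean $\lambda_{t_1+1}$ has no larger mean squared error than the estimator $\sum_{t\le t_1}(X_t-\pi)/(t_1\sigma^2)$, so $\E_\Q(\lambda_{t_1+1}-\Lambda)^2\le3/N$. The posterior means form a martingale closed by $\Lambda$, and Doob's inequality gives
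\[
\E_\Q\max_{t>t_1}(\lambda_t-\lambda_{t_1+1})^2\le12/N=o(\lo^2).
\]
Hence the ratios $v_t/v_s$ tend to one in probability, uniformly over $s,t>t_1$. By \eqref{eq:tau} we have $\tau^*>t_1$, and by definition
\[
v_{\tau^*+1}(T-\tau^*)\le m<v_{\tau^*}(T-\tau^*+1).
\]
Together with $d\max_tv_t\to0$, this gives $\Sigma\to m$ and proves \eqref{eq:tag}.

\medskip\noindent
\textit{Step 4: the FDR.} Suppose that $F_i$ occurs, and write $w=w_{B(i)}$. By (i), $\tau_i=\tau_i^*$. By \eqref{eq:tau}, $a_{\tau_i}\ge e^{-m/16}$. Lemma \ref{lem:split}(c), (ii) and (iii) then give, for small $\ep$,
\[
w\ge\frac{\ep^6e^{m/16}}{4(65+m)^2}=\frac{\ep^{-3}}{4(65+m)^2}>17\ep^{-2}.
\]
By (iv), $B^*=B(i)$. The barrier at time $\tau_i-1$ gives $w\le\frac32G_i\le5\ep^{-145}$, so $q'w\le5\ep$. The barrier at time zero gives $|B^*|\le ne^{-\kappa T}$. Moreover,
\[
\frac{k^*}{|B^*|}\le\frac{1+3\ep}{q'w}+1,\qquad P_i\le\frac{\Gamma(1+\ep)}{ZE_{iT'}}\le\frac{\alpha k^*}{n}.
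\]
In particular $k^*=O(ne^{-\kappa T})$, so $k^*\le n_1$. Now \eqref{eq:fdp} yields $V/R\ge q'w/(1+13\ep)$.

Every $i$ for which $F_i$ occurs belongs to $B^*$ and has $E_{iT}\le(1+\ep)E_{iT'}$. Hence, on every outcome,
\[
\frac V{R\vee1}\ge\frac{q'}{(1+13\ep)(1+\ep)}\cdot\frac1{n_0}\sum_iE_{iT}1_{F_i}.
\]
Taking expectations and using \eqref{eq:tag}, we obtain $\liminf\FDR\ge q(1-21\ep)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Fix any law of the data, put $\alpha=q/h_n$, and recall \eqref{eq:xy}. All $o(1)$ terms below are uniform over the law. Since each $P_i'$ is a $p$-variable,
\[
\sum_i\E[y_i]\le\alpha\{1+\log(n/\alpha)\}=q+o(1).
\]
We show that $\sum_i\E[y_i-x_i]$ cannot be small.

Take $r=2$ and $L=\frac12\log n$, and compute $E_{it}$ and $\cG_i$ from the array $\{X'_{it}\}$. Put $e_{it}=\alpha ZE_{it}/(\Gamma n)$, so that $\sum_i\E[e_{it}]=3q/8+o(1)$. On $\cG_i$ we have $e_{iT}\le y_i$, because $\bar E\le n$ and $\alpha Z\le1$. Lemma \ref{lem:cal} gives $\sum_i\E[e_{iT};\cG_i^c]=o(1)$. Let $\cA_i=\{x_i\ge e_{iT}/2\}$. On $\cG_i\setminus\cA_i$ we have $y_i-x_i\ge e_{iT}/2$, and so
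\begin{equation}\label{eq:loss}
\FDR\le q-\frac12\sum_i\E[e_{iT};\cA_i^c]+o(1).
\end{equation}

Fix $J\ge24$, and let $t_0=T-\lceil(\log J)/\kappa\rceil$, which is positive for large $n$. Write $\Pro_*$ and $\E_*$ for conditioning on $\cF'_{t_0}$, and let $G_i=E_{iT}/E_{it_0}$. Since $16\kappa\le v_t\le64\kappa$ and $\kappa\to0$, \eqref{eq:mom} gives, for large $n$,
\[
\E_*G_i=1,\qquad \E_*G_i^{1/2}\le J^{-1},\qquad \E_*G_i^2\le J^{65},\qquad \E_*G_i^{-1}\le J^{130}.
\]
Thus $\E_*[G_i;G_i<J]\le J^{-1/2}\le1/2$. By the Cauchy--Schwarz inequality,
\[
\Pro_*(G_i\ge J)\ge4\beta,\qquad \beta:=J^{-65}/16.
\]

Define the $\cF'_{t_0}$-measurable set $\cI=\{i:\Pro_*(\cA_i^c)\le\beta\}$ and its weight $\mu=\sum_{i\in\cI}e_{it_0}$. We claim that
\begin{equation}\label{eq:mu}
\mu\le3/J.
\end{equation}
If $\cI$ is nonempty, let $j$ maximize $e_{jt_0}$ over $\cI$, and put $F=\cA_j\cap\{G_j\ge J\}$. Then $\Pro_*(F)\ge3\beta$. On $F$ we have $1/R=x_j\ge Je_{jt_0}/2$. As $\cA_i$ implies that $i$ is rejected, it follows that
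\[
\sum_{i\in\cI}e_{it_0}1_{\cA_i}\le Re_{jt_0}\le2/J\quad\text{on }F.
\]
Each $i\in\cI$ has $\Pro_*(\cA_i\cap F)\ge\Pro_*(F)-\beta\ge\frac23\Pro_*(F)$. Integrating the last display over $F$ proves \eqref{eq:mu}.

For $i\notin\cI$, the Cauchy--Schwarz inequality gives
\[
\E_*[G_i;\cA_i^c]\ge\frac{\Pro_*(\cA_i^c)^2}{\E_*G_i^{-1}}\ge\frac{J^{-260}}{256}.
\]
Inserting this in \eqref{eq:loss}, we obtain
\[
\FDR\le q-\frac{J^{-260}}{512}\Big(\frac{3q}8-\E\mu\Big)+o(1).
\]
With $J=24/q$, \eqref{eq:mu} gives $\E\mu\le q/8$, and the first claim follows.

Under the complete null, $\Pro(R>0)=\FDR\le q$. If $\cI$ is nonempty, then $\Pro_*(R>0)\ge1-\beta\ge1/2$. Hence $\Pro(\cI\ne\emptyset)\le2q$, and \eqref{eq:mu} gives $\E\mu\le6q/J$. Taking $J=48$ proves the second claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Under Condition \ref{con}, $\ell=\log n$ eventually, so (i) follows from Theorem \ref{thm:order}. For (ii), apply Theorem \ref{thm:lower} at level $q/\theta$, with $q\le\theta$ so small that $1-C(q/\theta)^c>\theta$. For (iii), apply Theorem \ref{thm:upper} at level $q/\theta$, with $\max\{q,1-cq^C\}<\theta<1$.
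\end{proof}

\subsection{Proof of Proposition \ref{prop:own}}

\begin{proof}
Let $\alpha=q/h_n$ and fix $\ep\in(0,1)$. By \citet{Hommel}, there are uniform variables $U_1,\dots,U_n$ such that, with probability $(1-\ep)q$, some order statistic satisfies $U_{(k)}\le(1-\ep)\alpha k/n$. The variable $S_i=\max\{s:p(s)\ge U_i\}$ is $Bin(T,\pi)$. Placing $S_i$ ones at uniformly chosen times therefore gives an i.i.d.\ $Ber(\pi)$ sequence.

Uniformly over $j\le\bar s+\sqrt N=T\pi+o(N)$, we have $b(j+1)/b(j)\ge1-o(1)$. Hence $b(s)/p(s)\to0$ uniformly over $s\le\bar s$. Since $p(S_i+1)<U_i$, this and \eqref{eq:bern} give $P_i\le\max\{\alpha/n,U_i/(1-\ep)\}$ for large $n$. The BH thus makes a rejection with probability at least $(1-\ep)q$, and at most $q$ by the harmonic bound. Let $\ep$ tend to zero slowly.
\end{proof}

\end{document}
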